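# Submodularity of Content Promotion by a Single Averaging Step

Claude

*Autonomous unpublished manuscript*

An online content platform selects a few candidate contents and divides a fixed amount of exposure among them. Lin, Wang, Shen, Zhang and Zhang proved that, under their diffusion model, the best achievable reward is a monotone submodular function of the candidate set. We give a short proof of this theorem that never solves the allocation problem. We take one allocation for the union of two sets and one for their intersection, and average them on the common contents. One explicit weight makes the resulting allocations feasible for the two original sets, and concavity shows that no reward is lost. The proof uses no optimality conditions, duality, sorting or perturbation. It also applies to multidimensional promotion plans with concave rewards and one convex budget.

*Key words*: Content promotion, Submodularity, Concave resource allocation, Exchange argument

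## 1. Introduction

Online platforms hold far more content than they can display. Promoting a content brings direct adoptions, and these bring further adoptions through sharing. The candidate generation and promotion (CGP) problem of Lin et al. (n.d.) models the resulting decision in two stages. The platform first chooses at most $K$ candidates and then assigns each a promoting probability.

The problem is NP-hard, and its approximation algorithm rests on one structural fact, Theorem 3 of that paper: the optimal second-stage reward is monotone and submodular in the candidate set. This is the theorem we reprove. We do not revisit the hardness result or the online regret analysis.

The original proof describes the optimal allocation through a common marginal reward and determines how that marginal reward moves as the candidate set grows. It then raises the cap of a new content through three ranges, using a perturbation and an integration in the middle range. Is so much information about optimal allocations needed? We show that it is not. Submodularity asks only for a lower bound on the sum of two optimal values, so two good feasible allocations suffice, and these can be written down directly.

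### 1.1. Contribution and organization

The paper offers the following.

- **A direct proof of submodularity.** The proof consists of one construction, a check of the budget, and the definition of concavity. It makes seven auxiliary results of Lin et al. (n.d.) unnecessary for the theorem: their Lemmas 2, 7 and 8, Propositions 1 and 2, Theorem 2, and Corollary 1. We keep only their observation that the reward increases with promotion, which we prove again.
- **The full statement, under weaker assumptions.** We cover every diffusion state and every admissible vector of caps. Linear rewards, ties and non-unique optima need no separate treatment. The same argument allows nonsmooth rewards and multidimensional decisions.

Section 2 compares the argument with earlier ones, and Section 3 states the problem. Section 4 proves the theorem and gives its consequences. Section 5 concludes. The complete proof of the theorem is contained in Sections 3.2 and 4.1 and relies on no cited result.

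## 2. Literature Review

Three lines of work are relevant: submodularity of allocation values, short proofs from general theory, and exchange arguments.

### 2.1. Submodularity of allocation values

Versions of the theorem appear in several fields. Lehmann et al. (2006) record that budget-additive set functions are submodular, which is the case of identical linear rewards. Thekumparampil et al. (2014) treat logarithmic rewards by comparing four water levels and applying Karamata's inequality. Bai and Cardonha (2023) treat concave piecewise-linear rewards. Lin et al. (2024), the journal version of the source paper, prove submodularity for a revised diffusion model. For linear objectives, Jäger et al. (2026) call a polytope with this property *support submodular* and show that polymatroids and unrelated-machine polytopes have it. In view of this literature, our contribution is the proof and not the statement.

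### 2.2. Short proofs from general theory

The shortest alternatives we know are two standard arguments. Write $r_v$ for the reward of content $v$, $s_v$ for its cap, and $U(V)$ for the optimal reward of a set $V$.

The first argument uses strong duality:

$$U(V)=\min_{\eta\ge0}\Big\{\eta+\sum_{v\in V}h_v(\eta)\Big\},\qquad h_v(\eta)=\max_{0\le z\le s_v}\{r_v(z)-\eta z\}.$$

Given optimal multipliers for two sets, one assigns the larger to the union and the smaller to the intersection, and uses that each $h_v$ is non-increasing. This is an instance of the minimization principle of Topkis (1978). To our recollection, Lin et al. (2024) also argue through the dual.

The second argument uses the optimality of greedy filling (Dantzig 1957, Edmonds 1970) to derive

$$U(V)=\int_0^\infty\min\Big\{1,\sum_{v\in V}d_v(t)\Big\}\,dt,$$

where $d_v(t)$ is the length of $\{z\in[0,s_v]:r_v'(z)>t\}$. The integrand is budget-additive and hence submodular.

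Each argument has two parts: a formula for the optimal value, and an inequality about that formula. The second part is short, but the first needs a duality theorem or an optimality proof. Our whole argument is about as long as the second part, and it has no counterpart to the first.

### 2.3. Exchange arguments

Turning solutions of two problems into solutions of two others is a classical device. Gale and Politof (1981) and Granot and Veinott (1985) study substitutes in network flows by decomposing the difference of two flows into cycles. Our second stage is a flow problem on parallel arcs, so their work is a close predecessor. Quah (2007) uses concavity to replace the join and meet of two points by intermediate points that respect budget constraints. Chen et al. (2013) use concavity to preserve supermodularity when the feasible set is not a lattice.

We owe the general strategy to this tradition. What we add is the proportional choice of weight in (4) and (5) below, which needs neither a cycle decomposition nor a coordinatewise comparison of the two solutions. We are not aware of an earlier proof of the theorem by this construction, although we have not examined every proof of the variants in Section 2.1.

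## 3. Problem Setup

In this section, we recall the model of Lin et al. (n.d.) and write its budget as an inequality.

### 3.1. Diffusion state and reward

Let $\mathcal V$ be a finite set of contents. There are $m\ge1$ users, each with $L\ge1$ promotion slots. Content $v$ has innovative and imitative coefficients $p_v,q_v\in[0,1]$. Its state consists of the number of adopters $A_v\in\{0,\dots,m\}$ and a discounted count $\tilde A_v\in[0,A_v]$.

Up to an additive constant, the reward of a vector $\boldsymbol x$ of promoting probabilities is

$$R(\boldsymbol x)=\sum_{v\in\mathcal V}r_v(x_v),\qquad r_v(z)=-\lambda_vz^2+\mu_vz, \tag{1}$$

where

$$\lambda_v=mL^2q_vp_v^2,\qquad \mu_v=Lp_v\big[m+q_v\big(m-(1-p_v)-A_v-\tilde A_v\big)\big].$$

Since $\lambda_v\ge0$, the function $R$ is concave. Since $r_v(0)=0$, it is additive over vectors with disjoint supports.

### 3.2. Parameterized second-stage problem

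Let $\overline s_v=\frac1L(1-\frac{A_v}{m})$ and $\mathcal S=\prod_{v\in\mathcal V}[0,\overline s_v]$. For a nonnegative vector, write $\|\boldsymbol x\|=\sum_v x_v$. Given caps $\boldsymbol s\in\mathcal S$ and a candidate set $V\subseteq\mathcal V$, define the box

$$B(V)=\{\boldsymbol x: 0\le x_v\le s_v\text{ for }v\in V,\ \ x_v=0\text{ for }v\notin V\}.$$

The second-stage value is

$$U(\boldsymbol s,V)=\max\Big\{R(\boldsymbol x):\boldsymbol x\in B(V),\ \|\boldsymbol x\|=\min\Big\{1,\sum_{v\in V}s_v\Big\}\Big\}. \tag{2}$$

Thus the probabilities sum to one when the caps allow it, and otherwise every candidate is promoted at its cap. This is the convention of Lin et al. (n.d., Section 4.2 and Algorithm 1). The first stage maximizes $U(\overline{\boldsymbol s},V)$ over $|V|\le K$.

Call $\boldsymbol x$ *feasible for $V$* if $\boldsymbol x\in B(V)$ and $\|\boldsymbol x\|\le1$. The next lemma restates the monotonicity observed in their Lemma 1. Both arguments of Section 2.2 use this step as well.

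LEMMA 1. *$U(\boldsymbol s,V)$ is the maximum of $R$ over the vectors feasible for $V$.*

*Proof of Lemma 1:* Each $r_v$ is non-decreasing on $[0,\overline s_v]$. Indeed, if $A_v=m$, the interval is a point. Otherwise $m-A_v\ge1$, and on this interval

$$r_v'(z)\ge\mu_v-2\lambda_v\overline s_v=Lp_v\Big[m(1-q_v)+q_v(A_v-\tilde A_v)+q_v(1-p_v)\big(2(m-A_v)-1\big)\Big]\ge0. \tag{3}$$

So we can raise the coordinates of any feasible vector within $B(V)$ until the equality in (2) holds, without lowering $R$. Conversely, every vector allowed in (2) is feasible for $V$. □

## 4. Submodularity and Algorithm

We first prove the theorem, then derive the approximation guarantee, and finally examine which assumptions matter.

### 4.1. Proof of submodularity

THEOREM 1 (Lin et al. n.d., Theorem 3). *For every $\boldsymbol s\in\mathcal S$, the set function $U(V)=U(\boldsymbol s,V)$ is monotone, and*

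$$U(S)+U(T)\ge U(S\cup T)+U(S\cap T)\qquad\text{for all }S,T\subseteq\mathcal V.$$

*Proof of Theorem 1:* We use the description of $U$ in Lemma 1. Enlarging $V$ enlarges the feasible set, so $U$ is monotone.

Let $\boldsymbol x$ be optimal for $S\cup T$ and $\boldsymbol y$ optimal for $S\cap T$. Write $\boldsymbol x=\boldsymbol a+\boldsymbol b+\boldsymbol c$, with the three parts supported on $S\setminus T$, $T\setminus S$ and $S\cap T$, respectively. Choose $\theta\in[0,1]$ such that

$$\|\boldsymbol a\|=\theta\big(\|\boldsymbol a\|+\|\boldsymbol b\|\big),\qquad\text{and hence}\qquad\|\boldsymbol b\|=(1-\theta)\big(\|\boldsymbol a\|+\|\boldsymbol b\|\big). \tag{4}$$

Define

$$\boldsymbol u=\boldsymbol a+\theta\boldsymbol c+(1-\theta)\boldsymbol y,\qquad \boldsymbol w=\boldsymbol b+(1-\theta)\boldsymbol c+\theta\boldsymbol y. \tag{5}$$

Averaging respects the caps on $S\cap T$, so $\boldsymbol u\in B(S)$ and $\boldsymbol w\in B(T)$. By (4),

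$$\|\boldsymbol u\|=\theta\|\boldsymbol x\|+(1-\theta)\|\boldsymbol y\|\le1,\qquad \|\boldsymbol w\|=(1-\theta)\|\boldsymbol x\|+\theta\|\boldsymbol y\|\le1. \tag{6}$$

Thus $\boldsymbol u$ is feasible for $S$ and $\boldsymbol w$ is feasible for $T$. Therefore

$$\begin{aligned}
U(S)+U(T)&\ge R(\boldsymbol u)+R(\boldsymbol w)\\
&=R(\boldsymbol a)+R(\boldsymbol b)+R\big(\theta\boldsymbol c+(1-\theta)\boldsymbol y\big)+R\big((1-\theta)\boldsymbol c+\theta\boldsymbol y\big) &&\text{(7a)}\\
&\ge R(\boldsymbol a)+R(\boldsymbol b)+R(\boldsymbol c)+R(\boldsymbol y) &&\text{(7b)}\\
&=R(\boldsymbol x)+R(\boldsymbol y)=U(S\cup T)+U(S\cap T). &&\text{(7c)}
\end{aligned}$$

Here (7a) and (7c) use additivity over disjoint supports, and (7b) uses concavity. □

The weight has a simple meaning when both $\boldsymbol x$ and $\boldsymbol y$ use the whole budget. In passing from $\boldsymbol y$ to $\boldsymbol x$, the common contents give up exposure to two groups of newcomers. The group $S\setminus T$ takes a fraction $\theta$ of that exposure. To make room for this group alone, the common contents move a fraction $\theta$ of the way.

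### 4.2. Guarantee for the greedy algorithm

The DTLU algorithm of Lin et al. (n.d.) is the decreasing-threshold method of Badanidiyuru and Vondrák (2014) with lazy evaluation. Let $n=|\mathcal V|$, $K\ge1$, $\epsilon\in(0,1)$ and $g=\max_vU(\{v\})$. If $g=0$, Theorem 1 gives $U\equiv0$, so assume $g>0$.

The algorithm starts from $V=\emptyset$. It makes one pass over the contents for each threshold $d=g,(1-\epsilon)g,(1-\epsilon)^2g,\dots$ with $d\ge\epsilon g/n$. It adds $v$ whenever $|V|<K$ and $U(V\cup\{v\})-U(V)\ge d$. Lazy evaluation skips a content whose last computed gain is below $d$, which by Theorem 1 does not change the output.

COROLLARY 1. *The returned set satisfies $U(V)\ge(1-\frac1e)(1-\epsilon)\max_{|W|\le K}U(W)$.*

The proof is the usual greedy analysis and is given in Appendix A. As in (2), some exposure stays unused if the caps of the returned set sum to less than one.

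### 4.3. Scope of the argument

The averaging step does not depend on the quadratic form of the reward, or on each content having a single decision variable. Suppose that content $v$ has a convex set $X_v$ of promotion plans in a real vector space, with $0\in X_v$. A plan may, for example, specify exposure in several periods or to several user types. Let $r_v:X_v\to\mathbb R$ be concave and $k_v:X_v\to[0,\infty)$ convex, with $r_v(0)=k_v(0)=0$.

PROPOSITION 1. *For every budget $C\ge0$, the function*

$$F(V)=\sup\Big\{\sum_{v\in V}r_v(x_v):x_v\in X_v\text{ for }v\in V,\ \sum_{v\in V}k_v(x_v)\le C\Big\}$$

*is monotone and submodular, provided that it is finite.*

Appendix A lists the small changes to the proof. The following examples, both with $S=\{1,3\}$ and $T=\{2,3\}$, show that neither concavity nor the restriction to one budget can simply be dropped.

(i) *A non-concave reward.* Take $r_1(z)=r_2(z)=\frac32z$ on $[0,\frac12]$ and $r_3(z)=z^2$ on $[0,1]$, with $x_1+x_2+x_3\le1$. The sets $S$, $T$ and $S\cap T$ each have value $1$, whereas $S\cup T$ has value $\frac32$.

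(ii) *Two budgets.* Take $r_v(z)=z$ on $[0,1]$ for all three contents, with $x_1+x_3\le1$ and $x_2+x_3\le1$. The sets $S$, $T$ and $S\cap T$ each have value $1$, whereas $S\cup T$ has value $2$.

## 5. Conclusion

We have proved the submodularity theorem for the CGP problem by averaging two allocations with one weight. The structure of the optimal promotion remains useful for computing $U$ quickly, but it is not needed to establish diminishing returns.

Two directions follow. First, for a richer diffusion model with one shared budget, it is enough to verify the hypotheses of Proposition 1 content by content. Second, separate budgets for interacting user types call for further assumptions, since one weight cannot in general balance several budgets and example (ii) shows that submodularity can then fail.

## References

Badanidiyuru, A. and Vondrák, J. (2014). Fast algorithms for maximizing submodular functions. In *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms*, pages 1497–1514.

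Bai, M. and Cardonha, C. (2023). Cardinality-constrained continuous knapsack problem with concave piecewise-linear utilities. arXiv:2302.03781.

Chen, X., Hu, P., and He, S. (2013). Preservation of supermodularity in parametric optimization problems with nonlattice structures. *Operations Research*, 61(5):1166–1173.

Dantzig, G. B. (1957). Discrete-variable extremum problems. *Operations Research*, 5(2):266–288.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach.

Gale, D. and Politof, T. (1981). Substitutes and complements in network flow problems. *Discrete Applied Mathematics*, 3(3):175–186.

Granot, F. and Veinott, A. F. (1985). Substitutes, complements and ripples in network flows. *Mathematics of Operations Research*, 10(3):471–497.

Jäger, S., Lindermayr, A., and Zondervan, B. (2026). Single-machine guarantees on unrelated machines and beyond: Proportional fairness for nonclairvoyant polytope scheduling. arXiv:2610.32545.

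Lehmann, B., Lehmann, D., and Nisan, N. (2006). Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*, 55(2):270–296.

Lin, Y., Wang, M., Shen, Z.-J. M., Zhang, H., and Zhang, R. (n.d.). Content promotion for online content platforms with network diffusion effect. Working paper.

Lin, Y., Wang, M., Zhang, H., Zhang, R., and Shen, Z.-J. M. (2024). Content promotion for online content platforms with the diffusion effect. *Manufacturing & Service Operations Management*. doi:10.1287/msom.2022.0172.

Quah, J. K.-H. (2007). The comparative statics of constrained optimization problems. *Econometrica*, 75(2):401–431.

Thekumparampil, K., Thangaraj, A., and Vaze, R. (2014). Sub-modularity of waterfilling with applications to online basestation allocation. arXiv:1402.4892.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321.

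## Appendix A: Proofs in Section 4

*Proof of Corollary 1:* We follow Badanidiyuru and Vondrák (2014). Let $W$ be an optimal set with $|W|\le K$, and put $U^*=U(W)$. By Theorem 1, every set $V$ satisfies

$$U^*-U(V)\le\sum_{v\in W\setminus V}\big[U(V\cup\{v\})-U(V)\big]. \tag{8}$$

When a content is accepted at threshold $d$, every current gain is at most $d/(1-\epsilon)$. In the first pass this holds because gains are at most $g$. In later passes it holds because each remaining content was rejected in the preceding pass, and gains never increase. By (8), the accepted gain is therefore at least $\frac{1-\epsilon}{K}(U^*-U(V))$.

If $K$ contents are accepted, then, since $U(\emptyset)=0$, the final set satisfies

$$U(V)\ge\Big[1-\Big(1-\frac{1-\epsilon}{K}\Big)^K\Big]U^*\ge\big(1-e^{-(1-\epsilon)}\big)U^*\ge(1-\epsilon)\Big(1-\frac1e\Big)U^*.$$

The last step uses the concavity of $1-e^{-t}$ on $[0,1]$.

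If fewer than $K$ contents are accepted, every remaining gain is below the last threshold $d$, and $(1-\epsilon)d<\epsilon g/n$. The first pass accepts a content with gain $g$, so $U(V)\ge g$. Now (8) gives

$$U^*\le U(V)+\frac{\epsilon g}{1-\epsilon}\le\frac{U(V)}{1-\epsilon},$$

which is stronger than required. □

*Proof of Proposition 1:* Give the plan $0$ to every content outside the candidate set. Feasible sets are then nested, so $F$ is monotone.

Put $R(\boldsymbol x)=\sum_vr_v(x_v)$, and replace $\|\boldsymbol x\|$ in the proof of Theorem 1 by $k(\boldsymbol x)=\sum_vk_v(x_v)$. The function $k$ is nonnegative, convex and additive over disjoint supports. Take any $\boldsymbol x$ feasible for $S\cup T$ and any $\boldsymbol y$ feasible for $S\cap T$, and define $\theta$, $\boldsymbol u$ and $\boldsymbol w$ by (4) and (5). Each $X_v$ is convex, so $u_v,w_v\in X_v$. In place of (6) we have

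$$k(\boldsymbol u)\le k(\boldsymbol a)+\theta k(\boldsymbol c)+(1-\theta)k(\boldsymbol y)=\theta k(\boldsymbol x)+(1-\theta)k(\boldsymbol y)\le C,$$

and symmetrically $k(\boldsymbol w)\le C$. Steps (7a) and (7b) then give $F(S)+F(T)\ge R(\boldsymbol x)+R(\boldsymbol y)$. Taking the supremum over $\boldsymbol x$ and $\boldsymbol y$ completes the proof. □
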